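# Trading Neurons for Weights in Threshold Networks: Sharp Asymptotics and a Weight Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A single threshold gate becomes strictly more powerful as its weights are allowed to grow. We determine, with the exact leading constant, what larger weights are worth in a feedforward network of such gates. Inputs are Boolean, weights are integers in $[-W,W]$, and thresholds are unrestricted. For any set of $N\ge n^3$ points of the $n$-cube,
$$(1+o(1))\sqrt{\frac{2N}{\min\{\log_2(2W+1),\ \frac12\log_2N\}}}$$
gates suffice for every labeling and are necessary for almost all, uniformly in $W$. The case of the full cube and unbounded weights is Lupanov's theorem. We also find the asymptotic logarithm of the number of functions computed by $s$ gates with weights at most $W$, for all $s$ and $W$. It follows that the hierarchy of polynomial weights found by Bohossian and Bruck for one gate is strict for every number of gates up to $2^{n/2}/n$, with no restriction on depth.

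## 1 Introduction

A neural network can be given more neurons or more precise weights. Both are costly, and a designer would like to know the rate at which one can be exchanged for the other. This paper computes that rate for threshold networks that must be able to fit arbitrary labels.

### 1.1 Threshold Networks

Logarithms are to base 2. We write $[P]$ for 1 if $P$ holds and 0 otherwise.

**Definition 1** (Threshold Network)
A network with input $x\in\{0,1\}^n$ and $s$ gates is a sequence
$$g_k=\Big[\,w_k\cdot x+\sum_{i<k}v_{ik}g_i\ge\theta_k\Big],\qquad k=1,\dots,s,$$
with integer weights $w_k,v_{ik}$ and arbitrary integer thresholds $\theta_k$. Its output is $g_s$. Its depth is the largest number of gates on a path of nonzero weights. The number of weights, zeros included, is
$$E=E(n,s)=ns+\tfrac12s(s-1)\ \ge\ \tfrac12s(n+s).$$

**Definition 2** (Weight Classes and Weight Size)
For $W\in\{1,2,\dots,\infty\}$, let $\mathcal F(n,s,W)$ be the set of functions computed by $s$ gates with all weights in $[-W,W]$. The weight size of a network is the sum of the absolute values of its weights. We denote by $S_s[f]$ the least weight size of an $s$-gate network computing $f$.

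Gates may be left unused, so these classes grow with $s$. Encoding bits by $\pm1$ gives the same classes.

### 1.2 Motivation

For one gate with threshold zero, Bohossian and Bruck proved that every even number between $n$ and about $2^{n/2}$ is a minimal weight size [Bohossian 95]. Polynomial weights therefore form a strict hierarchy, indexed by the degree. They proposed as a further direction the trade-offs between gates, layers and weights in circuits.

Large weights can be removed at a polynomial cost in gates [Goldmann 92], and economical small-weight circuits are known for particular functions [Kilic 22]. Separating weights $n^d$ from $n^{d+1}$ requires much finer estimates, since their descriptions differ in length only by a constant factor.

The closest sharp estimates concern unbounded weights. The hardest Boolean functions need $(2+o(1))\sqrt{2^n/n}$ gates [Nechiporuk 64], [Lupanov 73]. One gate computes $2^{(1+o(1))n^2}$ functions [Zuev 89]; see [Xie 26] for a finer count. For layered networks, the logarithm of the number of functions is known asymptotically with one hidden layer, and within a constant factor with more, under conditions on the widths [Baldi 19].

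With small weights, $O(2^{n/2})$ gates compute any function [Siu 91]. The memorization bounds of [Vershynin 20] and [Rajput 21] apply to separated points in real space and lose logarithmic factors.

We prove three results.

- **Trade-off** (Theorem 10). On any $N\ge n^3$ points of the cube, the gate count in the abstract is optimal. Coming within a factor $1+\varepsilon$ of it takes depth $\Theta(1/\varepsilon)$.
- **Counting** (Theorem 11). Asymptotically, each weight contributes $\min\{\log(2W+1),\,n-\log s\}$ bits to $\log|\mathcal F(n,s,W)|$, until the total reaches $2^n$.
- **Hierarchy** (Theorem 12). For large $n$ and $s\le2^{n/2}/n$, raising the degree of polynomial weights yields new functions. For $s\le2^{n^{1/4}}$, even raising $W$ by one does so, for $W$ up to order $(n+s)/\log^3(n+s)$.

### 1.3 Approach

A weight holds at most $\log(2W+1)$ bits. To attain this bound, nearly every pair of gates must be joined by a weight that is used in full. There are two obstacles.

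First, gates interfere with one another. We silence all but a few of them, using a negligible number of control signals. The same gate can then select a weight on one input and read a weight on another.

Second, a gate reports only one comparison, however precise its weights are. We therefore spread a message over several weights, so that each part can be recovered from one comparison per weight.

**Example 1** (Four Bits in Three Ternary Weights)
Label three weights by the nonzero vectors of $\mathbb F_2^2$. Reading at level $y\in\{0,1\}$ returns the sum of the labels of the weights that are at least $y$. We can make the two readings equal any $\mu_0,\mu_1\in\mathbb F_2^2$. Start with all weights at $-1$. If $\mu_1\ne0$, set the weight labeled $\mu_1$ to 1. If $\mu_0\ne\mu_1$, set the weight labeled $\mu_0+\mu_1$ to 0, or, if it is already used, set the other two to 0.

This is the write-once memory code of [Rivest 82]. Such codes achieve $\log(t+1)$ bits per cell over $t$ writes [Heegard 85], and codes read by a single comparison were proposed for flash memory in [Sharon 12]. With $t=2W$, this is exactly the rate we need. For large weights, the related idea of storing information in which gate switches at which level underlies [Lupanov 73] and [Maass 94].

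Small networks have no gates to spare for decoding. For them we use a modular version of the roots of [Bohossian 95].

### 1.4 Organization

Section 2 gives the counting bounds and the constructions. Section 3 combines them into the three theorems. Section 4 states what remains open.

## 2 Construction of Networks That Use Their Weights Fully

### 2.1 Mathematical setting

The first lemma is standard counting, as in [Nechiporuk 64] and [Baum 89].

**Lemma 3** (Upper Bounds)
Let $X\subseteq\{0,1\}^n$ have $N\ge n+s$ points. Fix $E_0\le E$ positions at which nonzero weights are permitted. The logarithm of the number of functions on $X$ computed by such $s$-gate networks is at most

1. $E_0\log(2W+1)+s\log(2(n+s)W)$, if the weights lie in $[-W,W]$;
2. $E\log(2e(1+S/E))+s\log(S+2)$, if the weight size is at most $S$;
3. $(E_0+s)\log\frac{eN}{n+s}+s(n+s)$, for arbitrary weights.

**Proof.** A gate whose absolute weights sum to $A$ has at most $A+2$ inequivalent thresholds. This gives (1). It also gives (2), since at most $2^E\binom{E+\lfloor S\rfloor}{E}$ integer vectors have size at most $S$.

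For (3), let gate $k$ have $d_k-1$ permitted inputs, so that $d_k\le n+s$ and $\sum d_k=E_0+s$. Once the earlier gates are fixed as functions on $X$, Sauer's lemma leaves at most $(eN/d_k)^{d_k}$ functions for gate $k$. Take logarithms, sum, and use $d_k\log\frac{n+s}{d_k}\le n+s$. $\square$

We control gates with a superimposed code [Kautz 64].

**Lemma 4** (Addressing)
For every $K$ there are subsets $C_1,\dots,C_K$ of a set of $O(\log 2K)$ *lines* with the following property. Choose at most three indices $k$, a number $\pi_k\ge0$ for each, and a number $\Pi\ge0$. Then each line can be given the value $0$, $\Pi$ or one of the $\pi_k$ so that the sum over $C_k$ equals $\pi_k$ for every chosen $k$, and is at least $\Pi$ for every other $k$.

We call this sum the *penalty* of $k$.

**Proof.** Take uniformly random subsets of $L$ lines. The probability that one is contained in a union of at most three others is at most $K^4(15/16)^L$. This is below 1 for some $L=O(\log2K)$, so we may fix sets with no such containment.

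For each chosen $k$, give the value $\pi_k$ to one line of $C_k$ that lies in no other chosen set. Give $0$ to the remaining lines of the chosen sets, and $\Pi$ to all other lines. $\square$

An *auxiliary circuit* is a network with weights in $\{-1,0,1\}$, possibly several outputs, and depth bounded by an absolute constant. We use the following standard ones.

- An AND or OR of literals takes one gate. Hence a table with $m$ rows takes $m$ gates plus one per output.
- The parity of $m$ bits takes $O(m)$ gates, by an alternating sum of the gates $[\sum x_i\ge j]$.
- Multiplication in $\mathbb F_{2^m}$ consists of parities of ANDs and takes $m^{O(1)}$ gates.
- Iterated addition, iterated multiplication and division of integers of total length $m$ take $m^{O(1)}$ gates [Hesse 02].

### 2.2 Networks determined by their roots

**Lemma 5** (Small Networks)
Let $n\to\infty$ and $s\le2^{n^{1/4}}$.

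1. If $\log W\le\sqrt n$, then $\log|\mathcal F(n,s,W)|\ge\big(E-O(s\log(2s)\log(2W))\big)\log(2W+1)$.
2. If $\log W>\sqrt n$, then $\log|\mathcal F(n,s,W)|\ge(1-o(1))\,E\min\{\log(2W+1),n\}$.

**Proof.** CONSTRUCTION. Apply Lemma 4 with $K=s$. Each line is a group of inputs with assigned values, and it carries the total value of those that are on. The lines use $c$ inputs, and the other $m=n-c$ inputs form a vector $x$. We choose parameters as follows.

*Case 1.* A line has inputs of values $1,2,4,\dots,2^{\lfloor\log W\rfloor}$ and six inputs of value $W$. Thus $c=O(\log(2s)\log(2W))$. Put $\rho=1$, $V=R=W$ and $Z=\{0,e_1,\dots,e_m\}$.

*Case 2.* A line has one input of value 1, and one of value $2^i\rho$ for each $1\le2^i\le7n$. Thus $c=O(n^{1/4}\log n)$, whatever $\rho$ is. Let $\rho=2V+1$ be the largest odd integer not exceeding
$$\min\{W/(7n),\ 2^m/(n^3s^2)\}.$$
Put $R=n\rho$ and $Z=\{0,1\}^m$.

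In both cases $c=o(n)$, $\rho$ divides $R$, and $V\le R$. Also $|w\cdot x|\le R$ whenever $w\in[-V,V]^m$ and $x\in Z$. A line can carry any integer of $[0,7R]$ that is congruent to 0 or 1 modulo $\rho$.

Each input of a line in $C_k$ enters gate $k$ with weight minus its value. With $\pi_k$ denoting the penalty, the gates are
$$g_k=\Big[w_k\cdot x+\sum_{i<k}v_{ik}g_i\ge y_k\Big],\qquad y_k=\pi_k-3R.$$
Set $v_{is}=\rho$ for all $i<s$. The entries of all $w_k$ and the remaining $v_{ik}$ are *free* weights in $[-V,V]$. There are at least $E-s(c+1)$ of them. All weights are at most $W$ in absolute value.

Take $x\in Z$ and $\Pi=7R$. By Lemma 4 we can *enable* the output and at most two other gates, giving each any cutoff $y_k\in[-3R,3R]$ congruent to 0 or 1 modulo $\rho$. Every other cutoff is at least $4R$. By induction the other gates are silent, since each receives at most $R+2V<4R$.

UNIQUENESS. Call $x\in Z$ a *root* of $w_k$ if $w_k\cdot x\equiv0\pmod\rho$. Call a choice of free weights *rigid* if

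- the roots of each $w_k$ span $\mathbb R^m$, and
- for all $i<k<s$, some $x\in Z$ has $w_k\cdot x+v_{ik}\equiv0\pmod\rho$.

Suppose that a rigid choice $(w,v)$ and another choice $(w',v')$ compute the same function. We show in three steps that they are equal.

Enable only the output. For a root $x$ of $w_s$, the cutoffs $w_s\cdot x$ and $w_s\cdot x+1$ are both available, and they force $w'_s\cdot x=w_s\cdot x$. The roots span, so $w_s'=w_s$.

Next enable gate $k<s$ as well. Given $x$, let $y_s$ be the least multiple of $\rho$ exceeding $w_s\cdot x$. In both networks the output is then $g_k$. The preceding argument gives $w_k'=w_k$.

Finally enable also a gate $i<k$, with cutoff $-R$ so that it fires, and raise $y_s$ by $\rho$. The first network outputs $[w_k\cdot x+v_{ik}\ge y_k]$, and the second does the same with $v'_{ik}$. The second rigidity condition supplies an $x$ and two consecutive cutoffs that force $v'_{ik}=v_{ik}$. All cutoffs used lie in $[-3R,3R]$.

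COUNTING. In Case 1 every choice is rigid, which proves (1).

In Case 2 choose the free weights uniformly, so that they are uniform modulo $\rho$. Two distinct nonzero vectors of $\{0,1\}^m$ have a $2\times2$ minor equal to $\pm1$. Hence the residues $w_k\cdot x$, $x\ne0$, are uniform and pairwise independent, as in [Impagliazzo 96].

Put $Q=2^m/\rho\ge n^3s^2$, and let $G=\sum xx^T$, summed over the roots of $w_k$. With $J$ the all-ones matrix and $\|\cdot\|_F$ the Frobenius norm,
$$\mathbb E\,G=\tfrac Q4(I+J),\qquad \mathbb E\|G-\mathbb E\,G\|_F^2\le m^2Q.$$
All eigenvalues of $\mathbb E\,G$ are at least $Q/4$, so $G$ is singular with probability at most $16m^2/Q$. By Chebyshev's inequality, the second rigidity condition fails for a given pair with probability at most $2/Q$.

The total failure probability is at most $(16m^2s+s^2)/Q\le17/n$. So there are at least $\frac12\rho^{E-s(c+1)}$ distinct functions. Since $\log\rho=(1-o(1))\min\{\log(2W+1),n\}$, this proves (2). $\square$

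### 2.3 Weights as a memory

In this subsection $W$ is finite. For a vector $v$, let $[v\ge y]$ be the vector of bits $[v_j\ge y]$.

**Lemma 6** (Memory)
Let $H\ge2$ divide $K$, let $B\ge1$, and put $P=\frac12(1-\frac1H)K^2B$. For any integer vectors $v_1,\dots,v_P\in[-W,W]^B$ there is a network with $B$ outputs that maps $(a,y)$, given in binary with $1\le a\le P$ and $-W<y\le W$, to $[v_a\ge y]$. It has weights in $[-W,W]$, depth $H+O(1)$, and at most
$$KB+(B+K^2)(\log 2KBW)^{O(1)}$$
gates.

**Proof.** CONSTRUCTION. Arrange $KB$ *storage gates*, each with threshold $-W$, in $K$ blocks of size $B$. Divide the blocks equally among $H$ layers. A *slot* is a storage gate together with a block in a later layer. There are $P$ slots. In slot $a$, let the weights from the gate to the block be $v_a$.

Apply Lemma 4 to the blocks. A line consists of $B+4$ control gates of value $W$ and control gates of values $1,2,\dots,2^{\lfloor\log W\rfloor}$. If the line is in $C_l$, these enter every gate of block $l$ with weight minus their value. A line can carry $\Pi=(B+4)W$ or any integer of $[0,2W]$.

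For each line $r$ and position $j\le B$, add a *marker* gate $(r,j)$. It enters gate $j$ of block $l$ with weight 1 whenever $r\in C_l$.

READING. Let slot $a$ consist of gate $j$ of block $l$ and the block $l'$. Give $l$ the penalty $W+1$, give $l'$ the penalty $W+y$, and give all other blocks at least $\Pi$. Turn on a single marker $(r,j)$ with $r\in C_l\setminus C_{l'}$. Induction over the layers shows the following.

- A gate outside $l$ and $l'$ receives at most $(B+1)W+1-\Pi<-W$ and is silent.
- In block $l$, gate $j$ receives $-W$ and fires. The others receive $-W-1$ and are silent.
- Gate $i$ of block $l'$ receives $v_{a,i}-y-W$, and fires exactly when $v_{a,i}\ge y$.

Output $i$ adds the gates in position $i$ of all blocks, subtracts the markers of position $i$, and compares the result with 1. It equals $[v_{a,i}\ge y]$.

An auxiliary circuit sets the controls. Division by $B$ recovers $j$ and the index of the pair $(l,l')$ from $a$. A table with at most $K^2$ rows gives the role of each line, and a table with $B$ rows decodes $j$. The value $W+y$ is written in binary, after subtracting $W$ if it exceeds $W$. Each of the $O((B+\log2W)\log2K)$ control and marker gates then needs $O(1)$ further gates. $\square$

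**Definition 7** (Comparison Code)
A comparison code of range $W$, length $b$ and dimension $k$ consists of integer levels $y_\tau\in(-W,W]$ and functions $\varphi_\tau:\{0,1\}^b\to\{0,1\}$, for $1\le\tau\le k$. For every message $\mu\in\{0,1\}^k$ there must be an integer vector $v\in[-W,W]^b$ with
$$\varphi_\tau([v\ge y_\tau])=\mu_\tau\quad\text{for all }\tau.$$
A decoder computes the maps $\tau\mapsto y_\tau$ and $(\tau,z)\mapsto\varphi_\tau(z)$.

For fixed $W$, the rate in the next lemma is the known capacity of write-once memory. For growing $W$ we also need a short code with a decoder of nearly linear size.

**Lemma 8** (Codes of Nearly Full Rate)
Fix $\delta>0$. For all sufficiently large $b_0$ and all $W\ge1$, there is a comparison code of range $W$, length $b\le b_0$ and dimension
$$k\ge(1-\delta)\,b\,\min\{\log(2W+1),\log b_0\}.$$
It is decoded by auxiliary circuits with $O_\delta\big(b(\log2bW)^{O(1)}\big)$ gates.

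**Proof.** Call the coordinates *cells*, and call $v_j+W$ the *height* of cell $j$. A reading reveals the set $A_u$ of cells of height at least $u$, for one $u\in\{1,\dots,2W\}$. Put $t=\min\{2W,\lfloor b_0/2\rfloor\}$.

LARGE RANGE. Suppose that $t$ exceeds a sufficiently large constant depending on $\delta$. Put
$$\ell=\lfloor\log(t/\log^4t)\rfloor,\qquad p=2^\ell,\qquad \kappa=\lceil\log(t+1)\rceil.$$
Take $\lceil t/p\rceil$ ordinary cells labeled by each vector of $\mathbb F_2^\ell$. Add $\lceil\sqrt{pt}\rceil$ reserve cells labeled by each unit vector, and $4\kappa$ header cells. The length is $b=(1+o(1))t\le b_0$, where $o(1)$ refers to $t\to\infty$.

A message is a sequence $\mu_1,\dots,\mu_t\in\mathbb F_2^\ell$. Put $\mu_{t+1}=0$, and identify $1,\dots,t+1$ with distinct elements of $\mathbb F_{2^\kappa}$. Let $g(u)$ be the first $\ell$ bits of the value at $u$ of a random polynomial of degree at most 3. These values are 4-wise independent, so the vectors
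$$d_u=\mu_u+\mu_{u+1}+g(u)+g(u+1),\qquad1\le u\le t,$$
are uniform and pairwise independent. If $n_z$ counts the $u$ with $d_u=z$, then
$$\mathbb E\sum_z|n_z-t/p|\le p\sqrt{t/p}=\sqrt{pt}.$$
Fix a polynomial for which the sum is at most $\sqrt{pt}$. Write its coefficients in the header, using heights $0$ and $t$.

For each $u$, give height $u$ to an unused ordinary cell labeled $d_u$. If none remains, give height $u$ to unused reserve cells whose labels sum to $d_u$, at most one for each unit vector. This happens at most $\sqrt{pt}$ times, so the reserve suffices. All remaining cells get height 0.

For $1\le u\le t$, the set $A_u$ reveals the header, and the labels of its other cells sum to
$$d_u+\dots+d_t=\mu_u+g(u)+g(t+1).$$
Thus $\ell$ parities and two evaluations of $g$ recover $\mu_u$. Division by $\ell$ locates a requested message bit. The dimension is $t\ell=(1-o(1))b\log t$. This suffices, because $\min\{2W+1,b_0\}\le2t+1$.

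BOUNDED RANGE. Otherwise, as $b_0$ is large, $W$ is bounded in terms of $\delta$. Take $b=(2W+1)h$, and use each height exactly $h$ times. Given $A_{u+1}$, there are $N_u=\binom{(u+1)h}{h}$ choices of $A_u$.

Color the sets of size $|A_u|$ randomly with $2^{k_u}$ colors, where $k_u=\lfloor\log(N_u/2b)\rfloor$. A given $A_{u+1}$ has no extension of a given color with probability at most $e^{-2b}$. There are at most $4^b$ such pairs, so some coloring has no failure.

Choosing $A_{2W},\dots,A_1$ in turn, we can therefore prescribe all their colors. The dimension is
$$\sum_uk_u\ge\log\frac{b!}{(h!)^{2W+1}}-2W\log(4b)=b\log(2W+1)-O_W(\log h).$$
A sufficiently large constant $h$ gives the required rate. The decoder is a table of size $O_\delta(1)$. $\square$

To handle an arbitrary domain we use retrieval by linear equations [Dietzfelbinger 08], with the moment bound of [Schmidt 95].

**Lemma 9** (Hashing)
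Fix $\eta>0$ and let $N$ be large. Put $\Lambda=\lceil\log^2N\rceil$, and let $M\le N^2$ satisfy $M\Lambda\ge(1+\eta)N$. For every $X\subseteq\{0,1\}^n$ of size $N$ there are maps $a:X\to\{0,\dots,M-1\}$ and $h:X\to\mathbb F_2^\Lambda$ such that the vectors $h(x)$ with a common address $a(x)$ are linearly independent. An auxiliary circuit with $O(n\log N)+(\log N)^{O(1)}$ gates computes both maps.

**Proof.** A random linear map to $\lceil2\log N\rceil$ bits is injective on $X$ with positive probability. Fix an injective one, and read its value as an integer $z(x)$.

Choose a prime $p$ with $2^{\Lambda-1}<p<2^\Lambda$, and independent random polynomials $g_1,g_2$ of degree less than $\Lambda$ over $\mathbb F_p$. Let $a(x)=g_1(z(x))\bmod M$, and let $h(x)$ be the binary expansion of $g_2(z(x))$. The circuit bound follows from Section 2.1.

A point receives a given address with probability at most $\alpha=1/M+1/p$. With $j=\lfloor\eta\Lambda/(4+4\eta)\rfloor$ we have $N\alpha\le\Lambda-3j$. By counting $j$-subsets, the probability that a given address receives at least $\Lambda-j$ points is at most
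$$\frac{\binom Nj\alpha^j}{\binom{\Lambda-j}{j}}\le\Big(\frac{\Lambda-3j}{\Lambda-2j}\Big)^j=2^{-\Omega_\eta(\Lambda)}.$$

Condition on $g_1$, and consider an address with fewer points. Their vectors $h(x)$ are independent random variables, each taking any value with probability at most $2^{1-\Lambda}$. They are linearly dependent with probability at most $\sum_{i<\Lambda-j}2^{i+1-\Lambda}\le2^{1-j}$. A union bound over the at most $N^2$ addresses completes the proof. $\square$

## 3 The Main Results

**Theorem 10** (Trade-off Between Gates and Weights)
Fix $0<\varepsilon<\frac12$, and let $N$ be sufficiently large in terms of $\varepsilon$. Let $X\subseteq\{0,1\}^n$ have $N\ge n^3$ points, let $1\le W\le\infty$, and put
$$\beta=\min\{\log(2W+1),\tfrac12\log N\},\qquad s^*=\sqrt{2N/\beta}.$$
For networks with weights in $[-W,W]$:

1. Every $f:X\to\{0,1\}$ is computed by at most $(1+\varepsilon)s^*$ gates in depth $O(1/\varepsilon)$.
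2. All but a fraction $2^{-\varepsilon^2N}$ of these functions need more than $(1-\varepsilon)s^*$ gates at any depth, and more than $(1+\varepsilon)s^*$ gates at depth at most $1/(2\varepsilon)$.

**Proof.** CONSTRUCTION. We may replace $W$ by $\min\{W,N\}$, which leaves $\beta$ unchanged. Put
$$\delta=\frac\varepsilon8,\quad H=\lceil1/\delta\rceil,\quad K=H\big\lceil2^{\sqrt{\log N}}\big\rceil,\quad B=\Big\lfloor\frac{(1+\varepsilon/2)s^*}{K}\Big\rfloor,\quad\Lambda=\lceil\log^2N\rceil.$$
Apply Lemma 8 with $b_0=\lfloor B/\Lambda^2\rfloor=N^{1/2-o(1)}$. The resulting code has $k/b\ge(1-\delta-o(1))\beta$.

In each of the $P$ vectors of Lemma 6, place $\lfloor B/(b\Lambda)\rfloor$ groups of $\Lambda$ codewords. This fills all but a fraction $1/\Lambda$ of the vector. A *word* consists of the $\tau$-th message bits of the $\Lambda$ codewords of one group. Words can be assigned independently, and all bits of a word are read at the same level $y_\tau$.

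The number of words is $M=P\lfloor B/(b\Lambda)\rfloor k$. We have $M\le N^2$, since $PB=O(N)$ and $k\le b\log(2W+1)$. Moreover,
$$M\Lambda\ge(1-o(1))\,PB\,\frac kb\ge(1-o(1))(1-\delta)^2(1+\varepsilon/2)^2N\ge(1+\varepsilon/2)N.$$

Take $a$ and $h$ from Lemma 9. By linear independence, there are words $u_0,\dots,u_{M-1}\in\mathbb F_2^\Lambda$ with
$$h(x)\cdot u_{a(x)}=f(x)\pmod2\qquad\text{for all }x\in X.$$
Store these words. On input $x$, the network computes $a(x)$ and splits it, by division, into a slot, a group and an index $\tau$. It reads the slot at level $y_\tau$, selects the group, and decodes its $\Lambda$ codewords in parallel. It outputs the inner product of the resulting word with $h(x)$.

The depth is $H+O(1)$. The number of gates is at most
$$KB+O_\varepsilon\big((B+K^2)(\log N)^{O(1)}\big)+O(n\log N).$$
Here $K=N^{o(1)}$ exceeds every fixed power of $\log N$, and $n\le N^{1/3}$. The last two terms are therefore $o(s^*)$, which proves (1).

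MINIMALITY. Let $s=\Theta(s^*)$. Use Lemma 3(1) if $\beta=\log(2W+1)$, and Lemma 3(3) otherwise. In both cases, networks with $E_0$ permitted weights compute at most $2^{E_0\beta+o(N)}$ functions on $X$. Note also that $ns\beta=o(N)$.

For $s=\lfloor(1-\varepsilon)s^*\rfloor$ and $E_0=E$, the exponent is at most $(1-\varepsilon)^2N+o(N)$.

Now let $s=\lfloor(1+\varepsilon)s^*\rfloor$ and $D=\lfloor1/(2\varepsilon)\rfloor$. There are $D^s=2^{o(N)}$ assignments of gates to $D$ layers. Each permits at most $ns+(1-1/D)s^2/2$ weights. The exponent is thus at most
$$(1-2\varepsilon)(1+\varepsilon)^2N+o(N)\le(1-3\varepsilon^2)N+o(N).$$
Adding the two counts proves (2). $\square$

**Example 2** (The Hardest Boolean Functions)
For $X=\{0,1\}^n$, Theorem 10 gives the following.

| Weights | Asymptotic number of gates |
|---|---|
| $\{-1,0,1\}$ | $\sqrt{2/\log3}\cdot2^{n/2}\approx1.123\cdot2^{n/2}$ |
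| at most $n^d$, $d>0$ | $\sqrt{2^{n+1}/(d\log n)}$ |
| at most $2^{cn}$, $0<c\le\frac12$ | $\sqrt{2^{n+1}/(cn)}$ |
| unbounded | $2\sqrt{2^n/n}$ |

The last row is Lupanov's theorem. The third shows that $(\frac12+o(1))n$ bits per weight are necessary and sufficient to attain it. Below that precision, halving the number of gates requires four times as many bits per weight.

By the first row, $\mathcal F(n,s,W)$ contains every function when $s>2^{n/2+1}$ and $n$ is large. The next theorem covers all other sizes.

**Theorem 11** (Number of Computable Functions)
As $n\to\infty$, uniformly for $1\le s\le2^{n/2+1}$ and $1\le W\le\infty$,
$$\log|\mathcal F(n,s,W)|=(1+o(1))\min\{2^n,\,E\sigma\},$$
where $\sigma=\min\{\log(2W+1),\ n-\log s\}$.

**Proof.** The upper bound $2^n$ is trivial. The upper bound $(1+o(1))E\sigma$ follows from parts (1) and (3) of Lemma 3 with $N=2^n$, since $E\ge s(n+s)/2$ and $n-\log s\ge n/2-1$.

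For $s\le2^{n^{1/4}}$, the lower bound is Lemma 5. Suppose then that $n<\log^4s$, so that $E=(1+o(1))s^2/2$. Fix $0<\varepsilon<\frac1{10}$.

*Case 1: $W\le s$ or $s\ge2^{n/2}/n$.* Here $\sigma\le(1+o(1))\log s$. Take any set $X$ of
$$N=\min\{2^n,\lfloor(1-3\varepsilon)E\sigma\rfloor\}$$
points. Then $N\ge s^2/4\ge n^3$, so in Theorem 10 we have $\beta\ge(1-o(1))\sigma$. It follows that $(1+\varepsilon)s^*\le s$ for large $n$. Every labeling of $X$ therefore extends to a member of $\mathcal F(n,s,W)$, and $\log|\mathcal F(n,s,W)|\ge N$.

*Case 2: $W>s$ and $s<2^{n/2}/n$.* We may assume $W\le2^n$, which leaves $\sigma$ unchanged. Use Lemma 6 with
$$H=\lceil1/\varepsilon\rceil,\qquad K=H\big\lceil2^{\sqrt{\log s}}\big\rceil,\qquad B=\lfloor(1-\varepsilon)s/K\rfloor.$$
Put $t=\min\{2W,\lfloor2^n/(Pn)\rfloor\}$. Since $P\le sK$ and $2^n>n^2s^2$, we have $t\ge B$ and $\log(t/e)\ge(1-o(1))\sigma$.

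Let each $v_a$ have $B$ distinct entries from $\{-W+1,\dots,-W+t\}$. There are $B!\binom tB\ge(t/e)^B$ choices for each vector.

Because $Ptn\le2^n$, the input can encode any triple $(a,y,i)$, where $a$ is a slot, $y$ is one of these $t$ values, and $1\le i\le n$. The network outputs bit $i$ of
$$T(a,y)=\bigoplus_{j:\ v_{a,j}\ge y}\mathrm{bin}(j),$$
where $\mathrm{bin}(j)$ is the $n$-bit expansion of $j\in\{1,\dots,B\}$. This takes $KB+(B+K^2)n^{O(1)}\le s$ gates.

The function determines every $T(a,y)$, with $T=0$ above the top level. The difference $T(a,y)\oplus T(a,y+1)$ names the coordinate of $v_a$ equal to $y$, or is zero if there is none. So the function determines all the $v_a$, and
$$\log|\mathcal F(n,s,W)|\ge PB\log(t/e)\ge(1-o(1))(1-\varepsilon)^3E\sigma.$$
Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

Every $f\in\mathcal F(n,s,W)$ has $S_s[f]\le EW$. We now show that the exponent of $W$ cannot be lowered.

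**Theorem 12** (Weight Hierarchy for Networks)

1. Fix $\lambda\ge1$ and $0<\gamma<\lambda^{-2}$. Let $n$ and $W$ be sufficiently large, with $s\le2^{n/2}/n$ and $W\le2^n/s$. Then some $f\in\mathcal F(n,s,W)$ satisfies
$$S_{\lfloor\lambda s\rfloor}[f]>E(n,s)\,W^\gamma.$$
2. There is an absolute constant $c>0$ such that, for large $n$, all $s\le2^{n^{1/4}}$ and all integers $2\le W\le c(n+s)/\log^3(n+s)$,
$$\mathcal F(n,s,W-1)\subsetneq\mathcal F(n,s,W).$$

**Proof.** (1) In this range $\sigma\ge\log W$ and $En\le2^n$. Theorem 11 gives
$$\log|\mathcal F(n,s,W)|\ge(1-o(1))E\log W.$$
We have $E\le E(n,\lfloor\lambda s\rfloor)\le\lambda^2E$. By Lemma 3(2), the logarithm of the number of functions with $S_{\lfloor\lambda s\rfloor}[f]\le EW^\gamma$ is at most
$$\lambda^2E(\gamma\log W+4)+o(E\log W).$$
This is smaller for large $n$ and $W$, because $\lambda^2\gamma<1$.

(2) Here $\log W\le\sqrt n$. By Lemmas 5(1) and 3(1),
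$$\log\frac{|\mathcal F(n,s,W)|}{|\mathcal F(n,s,W-1)|}\ge E\log\frac{2W+1}{2W-1}-O\big(s\log^3(n+s)\big).$$
The first term is at least $E/W\ge s(n+s)/(2W)$. The right side is therefore positive if $c$ is small enough. $\square$

**Example 3** (Networks with Polynomial Weights)
Fix real numbers $0<d'<d$ and $1\le\lambda<\sqrt{d/d'}$. Apply Theorem 12(1) with $W=\lfloor n^d\rfloor$ and $d'/d<\gamma<\lambda^{-2}$. For large $n$ and every $s\le2^{n/2}/n$, some function computed by $s$ gates with weights at most $n^d$ cannot be computed by $\lambda s$ gates with weights at most $n^{d'}$, whatever the depth.

## 4 Conclusions

Up to a factor $1+o(1)$, a threshold network can use all the information in its weights, until one of two limits is reached. For fitting arbitrary labels on $N\ge n^3$ points, precision stops helping at $\frac12\log N$ bits per weight. For the number of computable functions, it stops helping at $n-\log s$ bits, or earlier if the total reaches $2^n$.

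The separating functions of Theorem 12 come from counting and are not explicit. We have proved the step from $W-1$ to $W$ only in the range of Theorem 12(2), whereas the single-gate theorem of [Bohossian 95] gives exact sizes over an exponential range. Theorem 11 also does not decide whether individual functions benefit from weights far above $2^n/s$ in large networks, since the leading term of the count no longer depends on $W$ there.
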